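\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\ov}{\mathrm{ov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Constrained Submodular Secretary Problems:\\
Non-Monotonicity Can Square the Competitive Ratio\\ of Efficient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Roth, Schoenebeck and Talwar showed that, for several constraints, methods for monotone submodular maximization also handle non-monotone functions at a constant-factor cost, even when the elements arrive online in random order. We ask whether this is a general feature of secretary problems with downward-closed constraints.

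We show that it is not. For arbitrarily large constants $\alpha$, we construct a family of constraints that has a polynomial-time $\alpha$-competitive secretary algorithm for all monotone submodular functions, while every algorithm for non-negative submodular functions that makes polynomially many feasibility queries has ratio $\Omega(\alpha^2)$. Here the objective and the constraint are accessed through oracles on the elements that have arrived. The reason for the gap is that a monotone function can be forced to reveal information about future elements, which a non-monotone function can withhold.

We also separate linear from monotone submodular objectives, with a constraint known in advance and no limit on queries. The ratio is $O(1)$ for the former and $\Omega(\log n/(\log\log n)^2)$ for the latter.
\end{abstract}

\section{Introduction}

We study how the competitive ratio of a secretary problem depends on its objective, for a fixed family of downward-closed constraints. Gupta et al.~\cite{GRST} obtained non-monotone algorithms by running monotone-style algorithms several times. Feldman and Zenklusen~\cite{FZ} later reduced submodular objectives to linear ones on every matroid. These results suggest that the constraint alone determines the difficulty of the problem, up to a constant factor. We prove two separations showing that this fails in general.
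\begin{itemize}
\item \emph{Monotone versus non-monotone} (Theorem~\ref{thm:main}, our main result). For every power of two $G\ge4$, there is a family of constraints on which a polynomial-time algorithm is $O(G)$-competitive for monotone submodular functions. On the same family, no algorithm making polynomially many feasibility queries is better than $G^2/4$-competitive for non-negative submodular functions.
\item \emph{Linear versus monotone} (Theorem~\ref{thm:linear}). There is an explicit constraint on $n$ elements with ratio $O(1)$ for linear functions and $\Omega(\log n/(\log\log n)^2)$ for coverage functions. In view of the general $O(\log n)$ upper bound of~\cite{RS}, this gap is nearly the largest possible.
\end{itemize}
The first result rules out every general method, black-box or otherwise, for turning efficient $\alpha$-competitive monotone secretary algorithms into efficient $o(\alpha^2)$-competitive non-monotone ones. We know of no earlier separation between these two secretary problems by more than an absolute constant.

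The main theorem uses specially built constraints on very large ground sets. Its lower bound needs both the bound on feasibility queries and the rule that queries involve only elements that have arrived. We leave open whether these conditions can be removed, and whether the loss is always at most polynomial in $\alpha$.

\subsection{Our Main Ideas}

The difficult half of each separation is the algorithm, since it must handle \emph{every} function in the smaller class. Our approach is to add feasible sets that are worth little under the hard function, but are worth a lot under any function in the smaller class that imitates it. Section~\ref{sec:linear} shows this idea in its simplest form.

In the main construction the added sets are \emph{chains} that run through a hierarchy of levels. Each element extends many chains from lower levels, and we learn which ones only when it arrives. The hard function gives every chain value $1$. Thus an element is redundant with respect to each chain it extends, although these chains are unrelated to one another.

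A monotone function cannot behave this way. If a valuable element is redundant with respect to two sets, then the two sets overlap in value, and we can measure the overlap before the element arrives. This leads to a dichotomy for monotone functions: either many chains are valuable, or the chains extended by some valuable future elements are partly predictable (Section~\ref{sec:gadget}).

A second family of feasible sets, the \emph{cards}, rewards prediction. In either case of the dichotomy, an algorithm then gains a factor $\Omega(G)$ over what is possible against the hard function (Section~\ref{sec:block}).

This argument needs the function to spread its value widely. To enforce that, we make the optimum a hidden codeword of a list-decodable code. A function that favors the codeword over a random word reveals it (Section~\ref{sec:main}).

\subsection{Related Work}

\emph{From Monotone to Non-Monotone.} The offline framework of~\cite{GRST} applies to algorithms with a guarantee of the form $f(S)\ge\beta f(S\cup C)$ for all feasible $C$. It was sharpened by Feldman, Harshaw and Karbasi~\cite{FHK}, and adapted to matroid parity by Feldman and Ward~\cite{FW}.

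\medskip\emph{Submodular Secretary Problems.} These were introduced in~\cite{GRST,BHZ}. On matroids, a linear ratio $\alpha$ gives a submodular ratio $O(\alpha^2)$~\cite{FZ}. Since Singla's proof of the matroid secretary conjecture~\cite{Singla}, both ratios are known to be constant; see also~\cite{ABHHMS}. Abdi et al.~\cite{ABHM} separate monotone from non-monotone objectives by a constant factor: for large cardinality constraints, the attainable fraction of the optimum tends to $1-1/e$ in the first case and is below $1/2$ in the second. For general downward-closed constraints, Babaioff, Immorlica and Kleinberg~\cite{BIK} proved an $\Omega(\log n/\log\log n)$ lower bound. Both of our lower bounds use their idea that early choices commit the algorithm to a single group.

\medskip\emph{Techniques.} Csirmaz and Tardos~\cite{CT} showed that secret sharing on trees is more expensive online than offline, which is a related obstruction to extending monotone submodular functions online. Lemma~\ref{lem:pin} is a submodular form of correlation rounding~\cite{RT}. We choose chains with the exponential mechanism~\cite{MT} and use its stability to prevent overfitting, in the spirit of~\cite{DFHPRR}. The cards form a sparse random hypergraph as in~\cite{EH}. Inequality~\eqref{eq:twin} follows an argument of Brada\v{c}, Singla and Zuzic~\cite{BSZ}.

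\subsection{Preliminaries}

All objectives are non-negative and vanish on $\emptyset$. We write $S+e$ for $S\cup\{e\}$ and $f_S(A)$ for $f(S\cup A)-f(S)$. If $g$ is monotone and submodular, then so is $g_S$, and $g_S(A)\ge g_T(A)$ for $S\subseteq T$. A \emph{constraint} is a downward-closed family $\I$ of \emph{feasible} sets, and $\OPT=\max_{S\in\I}f(S)$.

\medskip\noindent\textbf{The Secretary Model.} The algorithm knows the names of the $n$ elements and the family of constraints to which $\I$ belongs. Elements arrive in uniformly random order, and each is irrevocably accepted or rejected on arrival. The algorithm may query the value and the feasibility of any set of elements that have arrived. It must accept a feasible set, and it is \emph{$\alpha$-competitive} if this set has expected value at least $\OPT/\alpha$.

By sorting $n$ random numbers, the algorithm may assume that the elements have independent uniform arrival times in $[0,1]$. Elements arriving by time $1/2$ are \emph{early}, and the others are \emph{late}. Throughout, $R$ is the set of early elements.

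\medskip\noindent\textbf{Two Subroutines.} The \emph{cardinality algorithm} is the polynomial-time secretary algorithm of~\cite[\S4.1]{GRST}, which is $O(1)$-competitive for submodular functions under any cardinality bound. The \emph{threshold rule} with parameters $\theta$ and $G$, also used there, accepts each element offered to it whose marginal value is at least $\theta/2$, until it has $G$ elements.

\begin{lemma}\label{lem:threshold}
Let $h$ be monotone submodular. If the offered elements include a set $U$ with $|U|=G$ and $h(U)\ge G\theta$, then the threshold rule obtains value at least $G\theta/2$.
\end{lemma}
\begin{proof}
This is clear if its output $S$ has $G$ elements. Otherwise $h_S(e)<\theta/2$ for all $e\in U$, so $h(S)\ge h(S\cup U)-G\theta/2\ge G\theta/2$.
\end{proof}

\section{Separating Linear from Monotone Objectives}\label{sec:linear}

Take a grid with $a\ge2$ rows and $a^a$ columns, so that $n=a^{a+1}$. A \emph{line} is a row or a column. A set of cells is feasible if it lies in a line or has at most $\kappa=\lceil2\ln(20a)\rceil$ cells.

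\begin{theorem}\label{thm:linear}
This constraint has an $O(1)$-competitive secretary algorithm for linear functions. Every secretary algorithm for coverage functions has ratio $\Omega(\log n/(\log\log n)^2)$ on it, even with unlimited computation and queries.
\end{theorem}

\begin{proof}
For linear functions, flip a fair coin. On heads, run the cardinality algorithm with bound $\kappa$. On tails, choose the line of largest early weight and accept its late cells.

Scale so that $\OPT=1$. If the $\kappa$ heaviest cells weigh at least $1/100$ in total, heads suffices. Otherwise some line has weight $1$, and each cell outside the heaviest $\kappa$ weighs at most $1/(100\kappa)$. Since rows are feasible, the grid weighs at most $a$. Hence at most $5a$ lines have weight $1/4$ or more.

In any line, the squared weights of the cells outside the heaviest $\kappa$ sum to at most $1/(100\kappa)$. By Hoeffding's inequality, the early and late weights of the line differ by at most $0.1+0.01$, except with probability $2e^{-\kappa/2}\le1/(10a)$. So with probability at least $1/2$ this holds for all lines of weight at least $1/4$. The chosen line then has early weight at least $0.445$. It is therefore one of these lines, and its late weight exceeds $1/3$.

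For the lower bound, make each cell active independently with probability $1/a$. Let $f(S)$ be the number of rows that contain an active cell of $S$. With probability at least $1-1/e$, some column is entirely active and $\OPT=a$. An algorithm obtains at most $\kappa$ plus the number of active cells that arrive after its first accepted cell and lie in the same column. This number has expectation at most $1$. The ratio is thus $\Omega(a/\log a)$, and $a=\Theta(\log n/\log\log n)$.
\end{proof}

\section{A Gadget on which Monotone Functions Are Predictable}\label{sec:gadget}

Fix a power of two $G\ge4$, and set
\[
\Lambda=2^{32G},\qquad k=512G\Lambda,\qquad D=8Gk,\qquad \eta=(128G)^{-k},\qquad s=d^2\,4^{D+1},
\]
where $d$ is a large power of two chosen in~\eqref{eq:d}. All parameters in this section and the next depend only on $G$.

\subsection{Chains and Descriptions}

A \emph{gadget} has levels $V_1,\dots,V_D$ with $|V_i|=s^{D-i+1}$. We call its elements \emph{nodes}, and let $m$ be their number. Each level is divided into \emph{groups} of $s$ nodes. A \emph{pattern} is a non-empty subset of $[D]$. A node $v\in V_j$ has $d$ \emph{slots} for each pattern $I\subseteq[j-1]$.

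Chains are defined from the bottom up. The chains of pattern $\{j\}$ are the singletons in $V_j$. Each slot of $v\in V_j$ for pattern $I$ holds a chain $B$ of pattern $I$, called a \emph{tail} of $v$, and $B+v$ is then a chain of pattern $I+j$. The \emph{top} of a chain is its highest node. We require that
\begin{equation}\label{eq:valid}
\text{tails held in different slots of the gadget have different tops.}
\end{equation}
A chain is specified by its top and, unless it is a singleton, one slot of its top. So a pattern with largest level $j$ has $|V_j|$ chains if it is $\{j\}$, and $d|V_j|$ chains otherwise. At most $d2^{D+1}|V_i|/s$ slots need a top in $V_i$, so~\eqref{eq:valid} can be satisfied.

Given the lower levels, let $q_j$ be the number of ways to fill the slots of one node of $V_j$ if~\eqref{eq:valid} is ignored. This is a power of two that divides $q:=q_D$. To equalize the levels, each node of $V_j$ also carries a tag from $[q/q_j]$. The \emph{description} of a node consists of its tag and its tails, written as sets of nodes and listed slot by slot. Given the lower levels, every node has exactly $q$ \emph{candidate} descriptions.

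Let $b=\lfloor q/(2dm)\rfloor$ and $\delta=2^{D+1}e^{-\eta d/32}$. Since $m$ is polynomial in $d$ and $q\ge2^d$, we can choose $d$ so that
\begin{equation}\label{eq:d}
\eta d\ge4,\qquad b\ge100G,\qquad \delta\le\frac1{20000\,G^2dm^3}.
\end{equation}

\subsection{The Non-Monotone Function}

Call a chain \emph{maximal} if it is not a tail, and define
\begin{equation}\label{eq:f}
f(S)=|S|-\sum_{P\text{ maximal}}\max\{|S\cap P|-1,\,0\}.
\end{equation}

\begin{lemma}\label{lem:f}
The function $f$ is non-negative and submodular. It is at most $1$ on subsets of a chain, and $f(S)=|S|$ if $S$ lies in one level. The descriptions of the nodes in $S$ determine both $f(S)$ and whether $S$ lies in a chain.
\end{lemma}

\begin{proof}
Each subtracted term is a convex function of $|S\cap P|$, so $f$ is submodular.

Join every node to the tops of its tails. By~\eqref{eq:valid}, each node has at most one upward edge, so this graph is a forest. An edge determines the chain below it, and that chain extends upward in only one way. The maximal chains are therefore edge-disjoint paths in the forest. Hence the incidence graph of nodes and maximal chains is acyclic.

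Restrict the incidence graph to $S$ and the maximal chains that meet $S$. Its number of vertices minus its number of edges is $f(S)$. So $f(S)$ is the number of connected components of $S$, where two nodes are adjacent if they lie in a common chain. This gives the claims about values. Finally, two or more nodes lie in a chain exactly when one of them has a tail containing all the others.
\end{proof}

\begin{lemma}\label{lem:hidden}
Choose a gadget uniformly at random subject to~\eqref{eq:valid}. Conditioned on the descriptions of any set of other nodes, each description of a node $v$ has probability at most $1/b$.
\end{lemma}

\begin{proof}
Regard each slot as holding a pointer, which names a top and possibly a slot of that top. Condition on the pointers and tags of all nodes other than $v$. At most one of these pointers names $v$. If it names a slot of $v$, condition on the pointer in that slot as well. This fixes every description except that of $v$.

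A slot has at most $dm$ possible contents, and $v$ has at most $d2^D$ slots. Filling its remaining slots one at a time, we see that its description is uniform on a set of size at least
\[
\frac q{dm}\Big(1-\frac{d2^{D+1}}s\Big)^{d2^D}\ \ge\ \frac q{2dm}\ \ge\ b.\qedhere
\]
\end{proof}

\subsection{A Dichotomy for Monotone Functions}\label{sec:dichotomy}

Fix any gadget, a scale $\theta>0$, and a monotone submodular function $h$ with $h(v)\le H\theta$ for every node, where $H=32G$. A subset $U$ of a chain is \emph{strong} if each of its nodes has marginal value at least $\theta$ with respect to the lower nodes of $U$. Subsets of strong sets are strong, and a strong set $U$ has $h(U)\ge\theta|U|$. Let $\eta_I$ be the fraction of chains of pattern $I$ that are strong. The \emph{overlap} of $B$ and $B'$ given $Q$ is
\[
\ov_Q(B,B')=h_Q(B)+h_Q(B')-h_Q(B\cup B')\ \ge\ 0.
\]

\begin{lemma}\label{lem:pin}
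If $\eta_I>0$, there is a set $Q$ of nodes in the levels of $I$ with $h(Q)\le4H^2D^2\theta$ such that two independent uniform strong chains $B,B'$ of pattern $I$ satisfy $\Pr[\ov_Q(B,B')\le\theta]\ge3/4$.
\end{lemma}

\begin{proof}
Draw strong chains $B_1,B_2,\dots$ of pattern $I$ independently and uniformly. Put $U_t=B_1\cup\dots\cup B_t$ and $a_t=\E[h_{U_t}(B_{t+1})]$. Then $0\le a_t\le HD\theta$ and $\E[\ov_{U_t}(B_{t+1},B_{t+2})]=a_t-a_{t+1}$. For some $t<4HD$ this difference is at most $\theta/4$. Let $Q$ be an outcome of $U_t$ for which the expected overlap is at most $\theta/4$. Then $h(Q)\le tHD\theta$, and Markov's inequality completes the proof.
\end{proof}

Let $Q_I$ be the first such set in a fixed order. Two strong chains of pattern $I$ are \emph{separated} if their overlap given $Q_I$ is at most $\theta$.

\begin{definition}
A candidate description for a node of $V_j$ is \emph{typical} if, for each pattern $I\subseteq[j-1]$ with $\eta_I\ge\eta$, it has at least $\eta_Id/8$ disjoint pairs of slots that hold separated strong chains of pattern $I$. A node is typical if its actual description is.
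\end{definition}

The typical candidates are determined by $\theta$, the descriptions of the lower levels, and the restriction of $h$ to those levels. We can therefore compute them without seeing the node.

\begin{lemma}\label{lem:few}
Each node has at most $\delta q$ atypical candidates.
\end{lemma}

\begin{proof}
In a uniform candidate, the $d$ tails of pattern $I$ are independent and uniform. By a Chernoff bound, at least $3\eta_Id/4$ of them are strong, except with probability $e^{-\eta_Id/32}$. Pairing the strong tails in order then gives at least $\eta_Id/4$ pairs, because $\eta_Id\ge4$. Given their positions, these pairs are separated independently, each with probability at least $3/4$. By Hoeffding's inequality at least half of them are separated, except with probability $e^{-\eta_Id/32}$. Now sum over the patterns with $\eta_I\ge\eta$.
\end{proof}

The \emph{measure} of a set $T$ of nodes is $\frac1D\sum_i|T\cap V_i|/|V_i|$.

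\begin{lemma}[Dichotomy]\label{lem:dichotomy}
Let $T$ have measure at least $1/(4G)$, and suppose $h(U)\ge4\theta|U|$ whenever $U\subseteq T$ lies in one group. Then either $T$ contains an atypical node, or $\eta_I\ge\eta$ for some pattern $I$ of size $k$.
\end{lemma}

\begin{proof}
Suppose all nodes of $T$ are typical. At least $D/(8G)=k$ levels satisfy $|T\cap V_i|\ge|V_i|/(8G)$. Let $I_t$ consist of the lowest $t$ of them. We show by induction that $\eta_{I_t}\ge(128G)^{-t}$ for $t\le k$. The case $t=1$ holds because singletons in $T$ are strong.

Let $t<k$, and write $I=I_t$, $I_{t+1}=I+j$ and $Q=Q_I$. In one group of $V_j$, let $U$ be the set of nodes $v\in T$ with $h_Q(v)<3\theta$. Then $4\theta|U|\le h(U)\le h(Q)+3\theta|U|$, so $|U|\le4H^2D^2\le s/(16G)$. Thus at least $|V_j|/(16G)$ nodes $v\in T\cap V_j$ have $h_Q(v)\ge3\theta$.

Take such a node $v$, and let $B,B'$ be separated strong tails of $v$ of pattern $I$. Submodularity and \emph{monotonicity} give
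\[
h_Q(B+v)+h_Q(B'+v)\ \ge\ h_Q(B\cup B')+h_Q(v).
\]
Subtracting $h_Q(B)+h_Q(B')$, we obtain
\[
h_B(v)+h_{B'}(v)\ \ge\ h_{Q\cup B}(v)+h_{Q\cup B'}(v)\ \ge\ h_Q(v)-\ov_Q(B,B')\ \ge\ 2\theta.
\]
So $B+v$ or $B'+v$ is strong. Since $v$ is typical and $\eta_I\ge\eta$, it is the top of at least $\eta_Id/8$ strong chains of pattern $I+j$. This pattern has $d|V_j|$ chains, so $\eta_{I+j}\ge\eta_I/(128G)$.
\end{proof}

\section{A Secretary Algorithm for One Block}\label{sec:block}

A \emph{block} consists of $M$ disjoint gadgets, which may have different descriptions. Here $M$ is sufficiently large in terms of all the earlier parameters. A \emph{chunk} is the union of $M$ corresponding groups, one from each gadget, so it has $c=sM$ nodes. A \emph{random chunk} $C$ is obtained by choosing a uniform level and then a uniform chunk in that level. For a function $h$ on the block, let
\[
\bar h=\E_C[h(C)]/c.
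\]

A \emph{label} is a node together with a description that is a candidate for it in some gadget. The label is \emph{correct} if this is the node's actual description. We prove the next lemma in Appendix~\ref{app:cards}.

\begin{lemma}\label{lem:cards}
For all large $M$ there is a family of $b$-element sets of labels, called \emph{cards}, with the following properties.
\begin{itemize}
\item[(i)] Two distinct labels lie on at most one card.
\item[(ii)] Let $Y$ be a set of $M$ labels, and let $Y'\subseteq Y$ have $|Y'|\ge100GM/b$. Then $Y$ contains a card, and at least a $0.95$ fraction of the cards contained in $Y$ have $G$ or more labels in $Y'$.
\end{itemize}
\end{lemma}

Fix such a family. A set of nodes in the block is \emph{playable} if it has at most $G$ nodes, and either it lies in a chain or its correct labels lie on one card. Playable sets are downward-closed, and the descriptions of the nodes in a set determine whether it is playable.

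\medskip\noindent\textbf{Algorithm Block.} Assume for now that from time $1/2$ on we can read the description of any node that has arrived. At time $1/2$, compute $\hat h=\E_C[h(C\cap R)]/c$. Let $\theta$ be the power of two in $(\hat h/16,\hat h/8]$, or $1$ if $\hat h=0$. Then choose one of three modes uniformly at random.
\begin{itemize}
\item \emph{Single mode.} Accept the first late node whose value beats that of every early node, breaking ties by name.
\item \emph{Chain mode.} Let $\mu$ be the distribution that picks a uniform gadget, a uniform pattern, and then a uniform chain of that pattern. Let $\nu(U)$ be the size of a largest strong subset of $U$. Among the chains with an early top, if there are any, choose $A$ with probability proportional to $\mu(A)\Lambda^{\nu(A\cap R)}$. Offer the late nodes of $A$ to the threshold rule.
\item \emph{Card mode.} At time $1-1/m$, form a set $Y$ with one label from each gadget. If exactly one node of the gadget is missing, use that node with a uniformly random atypical candidate. Whenever this is undefined, use an arbitrary label. Choose a uniform card contained in $Y$. Offer to the threshold rule each subsequent node whose correct label is on this card.
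\end{itemize}

\begin{theorem}\label{thm:block}
Algorithm Block accepts a playable set of late nodes. For every block and every monotone submodular $h$, this set has expected value at least $G\bar h/640$.
\end{theorem}

\begin{proof}
The first claim is immediate. If some node has value at least $G\bar h$, then single mode accepts the best node with probability at least $1/4$, and we are done. Assume from now on that every node has value less than $G\bar h$.

We always have $\hat h\le\bar h$. Subadditivity and the symmetry between early and late nodes give $\hat h\ge\bar h/2$ with probability at least $1/2$. In that case $\theta$ is one of the two powers of two in $(\bar h/32,\bar h/8]$. We will show that for each \emph{fixed} such $\theta$, one of the last two modes obtains $G\theta/2$ with probability at least $0.9$. By a union bound, the expected value is then at least
\[
\tfrac13\,(0.5-2\cdot0.1)\cdot G\bar h/64=G\bar h/640.
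\]

Fix such a $\theta$. All nodes have value at most $32G\theta$, so Section~\ref{sec:dichotomy} applies. Order each chunk, and let $T$ be the set of nodes whose marginal value with respect to their predecessors in the chunk is at least $\bar h/2$. Every $U\subseteq T$ within one chunk has $h(U)\ge4\theta|U|$.

For a uniform node of a random chunk, this marginal value has mean $\bar h$ and is at most $G\bar h$. So the measure of $T$, averaged over the gadgets, is at least $1/(2G)$. It is therefore at least $1/(4G)$ in at least $M/(4G)$ gadgets. By Lemma~\ref{lem:dichotomy}, one of the following two cases holds.

\medskip\noindent\emph{Case 1: at least $M/(8G)$ gadgets contain an atypical node of $T$.}
There are at most $m$ chunks, so one chunk contains such nodes from at least $M/(8Gm)$ gadgets. Fix one such node in each of these gadgets. With probability $\frac1m(1-\frac1m)^{m-1}\ge\frac1{3m}$, it is the only node of its gadget that is missing at time $1-1/m$. Card mode then guesses its description with probability at least $1/(\delta q)$, by Lemma~\ref{lem:few}.

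Let $Y'$ be the set of labels guessed correctly in this way. The gadgets contribute independently, so for large $M$, with probability at least $0.95$,
\[
|Y'|\ \ge\ \frac M{48Gm^2\delta q}\ \ge\ \frac{100GM}b.
\]
The last step uses~\eqref{eq:d} and $b\ge q/(4dm)$. By Lemma~\ref{lem:cards}, the chosen card then contains $G$ labels of $Y'$ with probability at least $0.95$. Their nodes are still to arrive, belong to $T$, and lie in one chunk. Lemma~\ref{lem:threshold} gives value at least $G\theta/2$.

\medskip\noindent\emph{Case 2: at least $M/(8G)$ gadgets have $\eta_I\ge\eta$ for some pattern $I$ of size $k$.}
The strong chains of size $k$ have $\mu$-mass at least $2^{-D}\eta/(8G)$, and each is entirely early with probability $2^{-k}$. The gadgets contribute independently, each with mass at most $1/M$. So for large $M$, with probability at least $0.99$, the entirely early ones have mass at least $\psi=2^{-D-k}\eta/(16G)$. A chain with $\nu(A\cap R)\le k/2$ is then chosen with probability at most
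\[
\frac{\Lambda^{k/2}}{\psi\Lambda^k}=16G\Big(\frac{256G}{2^{8G}}\Big)^k\le0.01.
\]
Hence the chosen chain has $\nu(A)>k/2$ with probability at least $0.98$.

Condition on the choice of one such chain $A$. Fix a strong set $U\subseteq A$ of size $k/2$ that omits the top of $A$. Removing a node $e\in U$ from $R$ divides the weight of $A$ by at most $\Lambda$ and increases no other weight. So it divides the probability of choosing $A$ by at most $\Lambda$. Since $R$ is uniform before conditioning, Bayes' rule shows that $e$ is late with probability at least $1/(1+\Lambda)$, even given which other nodes are late.

The number of late nodes in $U$ therefore dominates a binomial variable with mean $k/(2+2\Lambda)\ge128G$. By Chebyshev's inequality it is at least $G$ with probability at least $0.99$. These nodes form a strong set, so Lemma~\ref{lem:threshold} again gives value at least $G\theta/2$.
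\end{proof}

\section{Separating Monotone from Non-Monotone Objectives}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. For every power of two $G\ge4$, there are $\epsilon>0$ and a family of downward-closed constraints, on arbitrarily large ground sets, such that the following hold when queries are restricted to elements that have arrived.
\begin{itemize}
\item[(a)] A polynomial-time secretary algorithm is $c_0G$-competitive for all monotone submodular functions and all constraints in the family.
\item[(b)] Every secretary algorithm for non-negative submodular functions that makes at most $2^{n^\epsilon}$ feasibility queries has ratio at least $G^2/4$ on the family. This holds with unlimited computation and value queries.
\end{itemize}
\end{theorem}

\subsection{The Constraints}

Call a block \emph{complete} if all its nodes are early. This happens with probability $p=2^{-mM}$. A \emph{column} consists of $W$ blocks, where $W\ge12c/p$ is a power of two.

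Choose a uniform block in a column and then a random chunk in it. All the resulting probabilities are powers of $1/2$. So there is an alphabet $\Sigma$, whose size is a power of two, and a map from symbols to chunks under which a uniform symbol gives this distribution. We use the following code over $\Sigma$, with $\gamma=p/(8G^2)$. Appendix~\ref{app:code} derives it from~\cite{GS}.

\begin{lemma}\label{lem:code}
For every $\ell$ there is a polynomial-time computable map $\Enc:\{0,1\}^\ell\to\Sigma^N$, with $\ell\le N\le\mathrm{poly}(\ell)$, that has the following property. Given $L_1,\dots,L_N\subseteq\Sigma$, one can list in polynomial time all $x$ whose \emph{excess}
\[
\sum_{j=1}^N\Big(\mathbf 1[\Enc(x)_j\in L_j]-\frac{|L_j|}{|\Sigma|}\Big)
\]
is at least $\gamma N$.
\end{lemma}

Take $N$ columns and let $r=cN/G^2$. For $x\in\{0,1\}^\ell$, let $O_x$ be the union over $j$ of the chunk of column $j$ named by $\Enc(x)_j$. Thus $|O_x|=G^2r$. Write descriptions as bit strings of a common length, and for each bit position $t$ add a set $Z_t$ of $4r$ extra elements. The ground set has $n=\Theta(N)$ elements, with constants depending on $G$. Let $\I_0$ consist of
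\begin{enumerate}
\item all sets of at most $r$ elements;
\item all sets of nodes that meet at most $r$ blocks, each in a playable set; and
\item all sets $Z+v$ where $Z\subseteq Z_t$, $|Z|=r$, and bit $t$ of the description of node $v$ is $1$.
\end{enumerate}
This family is downward-closed, and its members have at most $Gr$ elements. Our constraints are
\[
\I=\I_0\cup\{S:S\subseteq O_x\},
\]
for all sufficiently large $\ell$, all $x$, and all choices of the gadgets. Below, $o(1)$ refers to $\ell\to\infty$ with $G$ fixed.

The sets of the third kind serve only to make descriptions readable. With probability $1-o(1)$, each $Z_t$ has at least $r$ early elements. From time $1/2$ on, feasibility queries then reveal the description of any node that has arrived.

\subsection{The Lower Bound for Non-Monotone Functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $x$ and all the gadgets independently and uniformly. Let $f$ be the sum of~\eqref{eq:f} over the gadgets; it ignores the extra elements. By Lemma~\ref{lem:f}, $\OPT\ge f(O_x)=G^2r$. Choose $\epsilon$ so that $n^\epsilon\le\ell/2$. Fix the arrival order and the algorithm's coins. It suffices to show that its expected value is at most $4r$.

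Consider the \emph{reference run}, in which feasibility queries are answered according to $\I_0$, up to the query limit. This run is independent of $x$.

Let $S\notin\I_0$, so that $|S|>r$. If $S\subseteq O_x$, then $S$ meets more than $r/c=N/G^2$ columns. For each column $j$ that $S$ meets, let $L_j$ be the set of symbols whose chunk contains the part of $S$ in that column. For the other columns let $L_j=\emptyset$. Since $|L_j|\le|\Sigma|/2$, every $x$ with $S\subseteq O_x$ has excess at least $N/(2G^2)\ge\gamma N$. By Lemma~\ref{lem:code}, there are only $\mathrm{poly}(\ell)$ such $x$.

Take a union bound over the queries and the output of the reference run. With probability $1-o(1)$, the actual run coincides with the reference run and its output lies in $\I_0$.

Everything that the reference run learns is determined by the descriptions of the nodes that have arrived. Consider the first $r$ blocks in which it accepts a second node. When it does so in one of these blocks, at most one card contains the correct labels of the two accepted nodes. Count the correct labels on this card whose nodes have yet to arrive. By Lemma~\ref{lem:hidden}, this count has conditional expectation at most $b\cdot(1/b)=1$. So the total count $F$ over these blocks has $\E[F]\le r$.

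A subset of a chain has value at most $1$, and any set has value at most its size. Hence an output in $\I_0$ has value at most $2r+F$. The expected value of the algorithm is at most $3r+o(n)\le4r$.
\end{proof}

The online arrivals are essential to this bound. An offline algorithm obtains $Gr$ on the same instances: in each of $r$ blocks, it applies Lemma~\ref{lem:cards} with $Y=Y'$ consisting of one correct label per gadget, and takes $G$ nodes from a card contained in $Y$.

\subsection{The Algorithm for Monotone Functions}

Let $g$ be the monotone objective. The outputs of different blocks may overlap in value. To control this, we first rehearse Algorithm Block on blocks that we have already seen in full.

Order the blocks uniformly at random. The first $r$ are the \emph{live} blocks $J_1,\dots,J_r$, the next $2r/p$ are \emph{reserved}, and the rest are \emph{spare}. By the choice of $W$, at most a $1/(4G^2)$ fraction of the blocks are not spare. At time $1/2$, let $J_1',\dots,J_r'$ be the first $r$ complete reserved blocks.

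The \emph{rehearsal} starts from $Q_0=\emptyset$. For $i=1,\dots,r$, it simulates Algorithm Block on $J_i'$, with objective $g_{Q_{i-1}}$ and fresh arrival times. If the output is $A_i'$, it sets $Q_i=Q_{i-1}\cup A_i'$. The rehearsal accepts nothing.

The algorithm runs one of the following three procedures, chosen uniformly at random.
\begin{itemize}
\item[(A)] Run the cardinality algorithm with bound $r$.
\item[(B)] Rehearse. Then run Algorithm Block on each live block $J_i$, with objective $g_{Q_{i-1}}$ and the true arrival times, and accept its output $A_i$.
\item[(C)] Rehearse. Call a chunk \emph{visible} if it lies in a complete spare block. For each $i$, and each value $z$ that $g_{Q_{i-1}}$ takes on a visible chunk, apply Lemma~\ref{lem:code}. Here $L_j$ is the set of symbols naming visible chunks $C$ of column $j$ with $g_{Q_{i-1}}(C)\ge z$. Look for a listed $y$ such that $P=O_y\cap R$ is feasible and $|P|>Gr$. If there is one, accept every late element $e$ for which $P+e$ is feasible.
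\end{itemize}
Procedures (B) and (C) give up if fewer than $r$ reserved blocks are complete, or if some $Z_t$ has fewer than $r$ early elements.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Blocks have constant size, so the algorithm takes polynomial time. The outputs of (A) and (B) lie in $\I_0$. If (C) finds a set $P$, then $P$ is too large to lie in $\I_0$. Hence $P\subseteq O_x$, and (C) accepts exactly $O_x\setminus R$.

Let $X=g(O_x)$, and let $w$ be the largest value of a set of at most $r$ elements. Any set of at most $Gr$ elements has value at most $Gw$, so $\OPT\le\max\{X,Gw\}$. If $w\ge X/(8G)$, then (A) obtains $\Omega(\OPT/G)$. Assume therefore that $w<X/(8G)$. Then $\OPT=X$, and $g(Q_i)\le X/8$ for all $i$.

Condition on not giving up, an event of probability $1-o(1)$. The order of the blocks remains uniform, and $J_1,J_1',\dots,J_r,J_r'$ is a uniform sequence of distinct blocks. Arrival times in live and spare blocks remain independent and uniform.

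Call a block \emph{unused} at step $i$ if it is not $J_t$ or $J_t'$ for any $t<i$. Writing $C_J$ for a random chunk of block $J$, define
\[
\beta_i=\frac1W\sum_{J\text{ unused at step }i}\E_{C_J}\big[g_{Q_{i-1}}(C_J)\big].
\]
Let $\mathcal D$ be the event that $\beta_i<X/4$ for some $i$.

\medskip\noindent\emph{Case 1: $\Pr[\mathcal D]\le1/2$.}
Given $(J_t,J_t',A_t,A_t')_{t<i}$, each of $J_i$ and $J_i'$ is a uniform unused block. So $A_i$ and $A_i'$ have the same conditional distribution. There are at most $WN$ unused blocks, and $cN=G^2r$. Theorem~\ref{thm:block} therefore gives
\[
\E[g(Q_r)]=\sum_{i=1}^r\E\big[g_{Q_{i-1}}(A_i')\big]\ \ge\ \sum_{i=1}^r\frac G{640}\cdot\frac{\E[\beta_i]}{cN}\ \ge\ \frac X{5120\,G}.
\]
Let $U_i=\bigcup_{t\le i}(A_t\cup A_t')$. By monotonicity, submodularity and the equality of the conditional distributions,
\begin{align}
\E[g(Q_r)]\le\E[g(U_r)]&\le\sum_i\E\big[g_{U_{i-1}}(A_i)+g_{U_{i-1}}(A_i')\big]\notag\\
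&=2\sum_i\E\big[g_{U_{i-1}}(A_i)\big]\le2\,\E\big[g(A_1\cup\dots\cup A_r)\big].\label{eq:twin}
\end{align}
So (B) obtains $\Omega(X/G)$.

\medskip\noindent\emph{Case 2: $\Pr[\mathcal D]>1/2$.}
By Markov's inequality, with probability at least $3/4$ all but $N/G^2$ of the chunks of $O_x$ lie in spare blocks. With probability at least $1/4$, both this event and $\mathcal D$ occur. Condition on a block order and a rehearsal for which they do. This does not affect the arrival times in spare blocks.

Let $O'$ be the part of $O_x$ in spare blocks, so that $|O_x\setminus O'|\le r$. Fix $i$ with $\beta_i<X/4$, and put $Q=Q_{i-1}$ and $u=XG^2/N$. We claim that
\begin{equation}\label{eq:truncated}
\sum_{\text{chunks }C\subseteq O'}\min\{g_Q(C),u\}\ \ge\ X/2.
\end{equation}
This is clear if at least $N/G^2$ of the terms equal $u$. Otherwise the chunks whose term equals $u$ contain at most $r$ nodes in total. By submodularity, the remaining terms then sum to at least $X-g(Q)-2w\ge X/2$.

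For a spare block $J$ and $z>0$, let
\[
\xi_J(z)=\mathbf 1\big[O_x\text{ has a chunk }C\subseteq J\text{ with }g_Q(C)\ge z\big]-\frac1W\Pr_{C_J}\big[g_Q(C_J)\ge z\big].
\]
Spare blocks are always unused, so~\eqref{eq:truncated} gives
\[
\int_0^u\sum_J\xi_J(z)\,dz\ \ge\ X/2-\beta_i\ >\ X/4.
\]
Hence some $z$ satisfies $\sum_J\xi_J(z)\ge X/(4u)=N/(4G^2)$.

For this threshold, the excess of $x$ is the sum of $\xi_J(z)$ over the complete spare blocks. Its mean is at least $pN/(4G^2)=2\gamma N$, and its variance is at most $WN$. So it is at least $\gamma N$ with probability $1-o(1)$. Raising $z$ to the nearest value of a visible chunk leaves the sets $L_j$ unchanged, so (C) lists $x$. Also, $|O_x\cap R|>Gr$ with probability $1-o(1)$, since $G\ge4$.

Thus (C) accepts $O_x\setminus R$ with probability $1-o(1)$. By subadditivity and symmetry, $\E[g(O'\setminus R)]\ge g(O')/2\ge(X-w)/2$. So (C) obtains $\Omega(X)$.

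\medskip
All the constants hidden in these $\Omega(\cdot)$ bounds are absolute, which proves the theorem.
\end{proof}

\appendix

\section{Construction of the Cards}\label{app:cards}

\begin{proof}[Proof of Lemma~\ref{lem:cards}]
The block has $aM$ labels, where $a$ is independent of $M$. Draw $KM$ independent uniform $b$-element sets of labels, for a large constant $K$.

Fix $Y$ and $Y'$ as in (ii). For $M\ge2b$, a drawn set lies in $Y$ with probability $\pi\ge(2a)^{-b}$. Given that it does, the number of its labels in $Y'$ is hypergeometric, with mean at least $100G$ and variance at most its mean. By Chebyshev's inequality, this number is below $G$ with probability at most $0.01$.

By Hoeffding's inequality, at least $0.99\pi KM$ drawn sets lie in $Y$, and at most $0.02\pi KM$ of these have fewer than $G$ labels in $Y'$, except with probability $2\exp(-2\cdot10^{-4}\pi^2KM)$. There are at most $3^{aM}$ pairs $(Y,Y')$. So if $K$ is large in terms of $a$ and $b$, these bounds hold for all pairs with probability tending to $1$ as $M\to\infty$.

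Two drawn sets share two labels with probability $O(M^{-2})$, so the expected number of such pairs is $O(1)$. The constants here do not depend on $M$. With probability at least $1/2$, deleting all sets in such pairs removes only $O(1)$ sets. The remaining family satisfies (i), and for large $M$ it satisfies (ii).
\end{proof}

\section{Construction of the Code}\label{app:code}

We use the following result of Guruswami and Sudan~\cite{GS} on Reed--Solomon codes concatenated with Hadamard codes. For every fixed finite field $\Sigma$ and every fixed $\gamma'>0$, there are polynomial-time encodable codes $\Sigma^\ell\to\Sigma^N$ with $N\le\mathrm{poly}(\ell)$, such that all codewords agreeing with a given word in at least $(1/|\Sigma|+\gamma')N$ positions can be listed in polynomial time.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Take $\gamma'=\gamma/|\Sigma|$, and restrict the messages to $\{0,1\}^\ell$. Given the sets $L_j$, let
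\[
\pi_j(\sigma)=\frac1{|\Sigma|}\Big(1+\mathbf 1[\sigma\in L_j]-\frac{|L_j|}{|\Sigma|}\Big).
\]
This is a probability distribution on $\Sigma$ whose values are multiples of $|\Sigma|^{-2}$. Write down $|\Sigma|^2$ words so that, for each position $j$, the symbol $\sigma$ appears there in a $\pi_j(\sigma)$ fraction of them.

If $x$ has excess at least $\gamma N$, then the average agreement of these words with $\Enc(x)$ is at least $(1+\gamma)N/|\Sigma|$. So list-decoding each of the words finds $x$.
\end{proof}

\end{document}
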